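# Logarithmic regret under cumulative gaps for structured bandits and partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning with partial feedback when the best action is separated from the others only through its cumulative loss, and may be inferior in a constant fraction of the rounds. This happens with seasonal data, or with stochastic data contaminated at a constant rate. For linear bandits, contextual bandits and undirected feedback graphs with $N$ actions and dimension $d$, we give an anytime algorithm whose regret is $O(\sqrt{dT\log N})$ on all loss sequences. If the cumulative lead grows at an unknown rate $\Delta$, its regret is $O(d\log N\log T/\Delta)$ plus a term independent of $T$. For globally observable partial monitoring, the corresponding rates are $T^{2/3}$ and $\log T/\Delta^2$. We also prove that such guarantees do not follow from a small minimax regret alone.

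## 1 Introduction

In online learning with partial feedback, a learner repeatedly selects an action $x_t$ from a set $\mathcal X$, pays a loss $\ell_t(x_t)$, and receives limited information about the function $\ell_t$. Its performance after $T$ rounds is measured by the pseudo-regret

$$\mathrm{Reg}_T\triangleq\max_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big).$$

In many bandit problems, this quantity is of order $\sqrt T$ for adversarial losses and $\log T/\Delta$ for i.i.d. losses with gap $\Delta$. Since Bubeck and Slivkins (2012), much work has sought algorithms that attain both rates. They now exist for multi-armed bandits (Wei and Luo, 2018; Zimmert and Seldin, 2021) and for linear, contextual and graph bandits (Lee et al., 2021; Dann et al., 2023; Ito et al., 2024; Zhao and Tan, 2026). Tsuchiya and Ito (2024) treat problems with minimax rate $T^{2/3}$.

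These results rest on *instantaneous* gaps. Each play of a suboptimal action must cost at least $\Delta$ in expectation, apart from a total deviation $C$, as in the corruption model of Lykouris et al. (2018). The bounds grow at least like $\sqrt C$. Now suppose that the loss difference between two actions alternates between $1$ and $-1/2$. The better action leads by at least $t/4$ at every time $t$, yet $C$ is linear in $T$, and the bounds give nothing beyond the worst case.

Seldin and Slivkins (2014) formalized *cumulative* gaps through two models, the adversarial regime with a gap and the moderately contaminated stochastic regime. With full information, Hedge adapts to such gaps (Mourtada and Gaïffas, 2019). For multi-armed bandits, the EXP3++ algorithm of Seldin and Slivkins pays $O(\log^3T/\Delta)$ per arm, plus a constant exponential in $1/\Delta^2$. The sharper tuning of Seldin and Lugosi (2017) gives up both regimes. Zimmert and Seldin (2021, Section 5.2) leave the behavior of Tsallis-INF in them open, and name the cumulative nature of the gaps as the obstacle.

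We ask whether cumulative gaps can be exploited in structured problems, where paying once per action is prohibitive, and under partial monitoring, where the learner does not see its own loss. We know of no published polylogarithmic guarantee in either case. The reduction of Dann et al. (2023) shows where the difficulty lies. It lets a candidate action compete with a learning algorithm that runs on the other actions, and uses the gap to argue that this algorithm falls behind. Under a cumulative gap it need not fall behind, because by switching between actions it can beat each of them.

**Contributions.** We answer the question positively. Our algorithm has regret $O(\log T)$ under cumulative gaps in linear, contextual and graph bandits, and in globally observable partial monitoring. It retains the usual adversarial rates, allows adaptive adversaries, and needs neither the gap nor the horizon. It records how much it has gained on each action, and spends these gains on a bias toward a single action. We also construct a problem with minimax regret $O(\sqrt T)$ for which this kind of adaptivity is impossible.

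## 2 Problem statement

The set $\mathcal X$ has $N\ge2$ elements. In round $t$, the environment uses the past to choose $\ell_t:\mathcal X\to[0,1]$, and may reveal side information such as a context. The learner picks a distribution $p_t$, draws $x_t\sim p_t$, and receives feedback. We write $\mathbb E_t$ for the expectation given everything that precedes the learner's randomization in round $t$, including $\ell_t$. The notation $\lesssim$ hides universal constants.

Let $L_t(x)\triangleq\sum_{s\le t}\ell_s(x)$. The *margin* $\Gamma_t\ge0$ is the difference between the second smallest and the smallest of the $N$ numbers $L_t(x)$. For $\Delta\in(0,1]$, its shortfall from linear growth is

$$C_\Delta\triangleq\max_{0\le t\le T}\ (\Delta t-\Gamma_t)\ \ge0 .$$

This random variable is defined for every environment. The action in the lead may change over time.

We treat two kinds of feedback, indexed by $\nu\in\{1,2\}$ and specified in Section 3.1. Each comes with a dimension $d\ge1$. Set

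$$\theta\triangleq\frac{\nu}{1+\nu},\qquad D\triangleq\log(3N),\qquad M\triangleq\lceil256\,dD\rceil .$$

We seek one algorithm that satisfies $\mathrm{Reg}_T\lesssim M^{1-\theta}T^\theta$ and, for all $\Delta$ simultaneously,

$$\mathrm{Reg}_T\ \lesssim\ \underbrace{\frac{M\log T}{\Delta^\nu}}_{\mathcal R_T}+\underbrace{M^{1-\theta}\Big(\frac{\mathbb E\,C_\Delta}{\Delta}\Big)^{\theta}}_{\mathcal S_C}+\underbrace{\frac{M\log^{3\nu}(1/\Delta)}{\Delta^\nu}}_{\mathcal S_\Delta}.\tag{1}$$

The term $\mathcal R_T$ has the form familiar from i.i.d. losses. The term $\mathcal S_C$ is the worst-case regret over about $C_\Delta/\Delta$ rounds, the time needed for the margin to appear. The term $\mathcal S_\Delta$ does not depend on $T$, and arises because the algorithm must learn how fast to spend its gains.

## 3 Analysis

We first design a routine for a block of rounds, and then chain copies of it over epochs of doubling length. All proofs are in Sections 4 and 5.

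### 3.1 Anchored play and credits

The case $\nu=1$ covers bandit-like feedback. In each round, the learner knows an exploration distribution $\mu_t$. Whenever $p_t\ge\gamma\mu_t$ with $\gamma\in(0,1]$, it can compute a function $v_t\ge0$ before playing, and an estimate $\hat\ell_t$ after playing, such that for all $x$:

**(A1)** $\mathbb E_t\hat\ell_t(x)=\ell_t(x)$ and $\mathbb E_t\hat\ell_t(x)^2\le v_t(x)$.

**(A2)** $\langle p_t,v_t\rangle\le d$.

**(A3)** $|\hat\ell_t(x)|\le d/\gamma$, $\ v_t(x)\le d/\gamma$ and $\langle p_t,\hat\ell_t^{\,2}\rangle\le d^2/\gamma$.

In the case $\nu=2$, information comes from exploration only, and we replace (A1)–(A3) by one assumption:

**(A4)** If $x_t$ is drawn from $\mu_t$, the feedback yields a function $g_t$ such that, for all $x,x'$, the difference $g_t(x)-g_t(x')$ has conditional mean $\ell_t(x)-\ell_t(x')$, conditional second moment at most $d$, and absolute value at most $d$.

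Algorithm 1 receives a block length $n$, an *anchor* $a\in\mathcal X$ and a *budget* $B$. It accepts a regret of order $B$ against the other actions, in exchange for a regret of order $\sigma\triangleq M(n/B)^\nu$ against the anchor. It also returns a *credit* $A(x)$ for every action.

> **Algorithm 1: Anchored play**
>
> **Input:** an integer $n\ge M$, an anchor $a$, and a budget $B\in[M^{1-\theta}n^\theta,\,n]$.
>
> Set $\eta=D/B$, $\ \varepsilon=B/n$, $\ \beta^2=B\sigma$ and $F(z)=\frac12\big(\sqrt{z^2+\beta^2}-z\big)$. Let $\mathcal X_0=\{a\}$ and $\mathcal X_1=\mathcal X$. With $\tilde L_t=\sum_{s\le t}\tilde\ell_s$, define
> $$\Lambda_{t,j}=-\frac1\eta\log\Big(\frac1{|\mathcal X_j|}\sum_{x\in\mathcal X_j}e^{-\eta\tilde L_t(x)}\Big),\qquad z_t=\Lambda_{t,1}-\Lambda_{t,0}+B+\varepsilon t,\qquad\Phi_t=\Lambda_{t,0}-F(z_t).$$
>
> **For** $t=1,\dots,n$:
>
> 1. Let $w_{t,j}$ be the distribution on $\mathcal X_j$ proportional to $e^{-\eta\tilde L_{t-1}}$, for $j\in\{0,1\}$.
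> 2. Set $S_t=\sqrt{z_{t-1}^2+\beta^2}$, $\ q_{t,1}=\frac12(1-z_{t-1}/S_t)$, $\ q_{t,0}=1-q_{t,1}$ and $\bar w_t=q_{t,0}w_{t,0}+q_{t,1}w_{t,1}$.
> 3. Set $\gamma_t=2d\eta$ if $\nu=1$, and $\gamma_t=Mn/(B\min\{B,S_t\})$ if $\nu=2$.
> 4. With probability $\gamma_t$, explore by drawing $x_t\sim\mu_t$. Otherwise draw $x_t\sim\bar w_t$.
> 5. If $\nu=1$, set $\tilde\ell_t=\hat\ell_t-\eta v_t$. If $\nu=2$, set $\tilde\ell_t=\hat\ell_t=\mathbf 1\{\text{explored}\}\,(g_t-g_t(a))/\gamma_t$.
>
> **Output** when stopped after $n'\le n$ rounds: $\ A(x)=\sum_{t\le n'}\hat\ell_t(x)-\Phi_{n'}+3B\,\mathbf 1\{x\ne a\}$.

Several ingredients come from earlier work. Unequal regret guarantees were studied by Even-Dar et al. (2008) and Lattimore (2015). The two-level architecture with a candidate action follows Dann et al. (2023). The bonus $\eta v_t$ is that of Auer et al. (2002) and Bartlett et al. (2008). The drift $\varepsilon t$ creates an artificial instantaneous gap, to which we apply the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021).

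The credits have two complementary properties. First, in expectation, they can be added to the regret without spoiling its bound.

**Lemma 1.** *Algorithm 1 is well defined. For every fixed $n'\le n$ and every $x$, we have $A(x)\ge0$ and*

$$\mathbb E\Big[\sum_{t\le n'}\big(\ell_t(x_t)-\ell_t(x)\big)+A(x)\Big]\le4\sigma+3B\,\mathbf 1\{x\neq a\}.$$

Second, every action that performs badly receives a proportionate credit, even if its losses were poorly estimated.

**Lemma 2.** *There is a random variable $\xi\ge0$ with $\mathbb Ee^{\xi}\le e$ such that, for all $x,x'$,*

$$2A(x)\ge\sum_{t\le n'}\big(\ell_t(x)-\ell_t(x')\big)-(5+2\xi)B .$$

### 3.2 Spending the credits over the epochs

The budget is charged to every action except the anchor. We therefore anchor the action with the least accumulated credit, and let the second smallest balance determine what can be spent.

Since a cumulative gap may stop growing for many epochs, the spending must be paced. We use the function

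$$f(u)\triangleq u^{1/4}\ \text{ for }u\le1,\qquad f(u)\triangleq(1+\log_2u)^{-2}\ \text{ for }u>1 .$$

> **Algorithm 2: Anchored play financed by credits**
>
> **For** epochs $k=1,2,\dots$:
>
> 1. Set $n_k=2^kM$, $\ m_k=2^{\theta k}M$, and the balances $P_k(x)=\sum_{j<k}A_j(x)$.
> 2. Choose $a_k\in\arg\min_xP_k(x)$, and set $G_k=\min_{x\ne a_k}P_k(x)$.
> 3. Let $W_k$ be the largest number $2^rM$, with $r\in\{0,1,\dots\}$, that is at most $\min\{n_k,\max\{m_k,G_k\}\}$.
> 4. Set $y_k=(n_k/W_k)^\nu$, $\ Y_k=1+\sum_{j<k:\,W_j<W_k}y_j$ and $u_k=ky_k/Y_k$.
> 5. Set $b_k=W_kf(u_k)/48$ and $B_k=\max\{m_k,b_k\}$.
> 6. Run Algorithm 1 with input $(n_k,a_k,B_k)$, and call its output $A_k$.

The ratio $u_k$ compares $y_k$ with its past average, and the largest share of $W_k$ is spent when the two agree.

Let $J$ be the epoch that contains round $T$, and let $\sigma_k\triangleq M(n_k/B_k)^\nu$. Note that $\sigma_k\le m_k$, with equality when $B_k=m_k$. The next lemma shows that the credits pay for the budgets.

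**Lemma 3.** *For every $k$, we have $\sum_{j\le k}b_j\le W_k/3$ and $\sum_{j\le k}B_j\le8W_k$. Moreover,*

$$\mathrm{Reg}_T\le8\,\mathbb E\sum_{k\le J}\sigma_k .$$

This bound does not require the anchor to be the best action. We thus avoid identifying that action with high probability, which would cost another factor $\log T$.

### 3.3 Controlling the growth of the credits

Fix $\Delta\in(0,1]$. Call an epoch $k\le J$ *late* if $\Delta n_k\ge2C_\Delta$, and *early* otherwise. By Lemma 2, the balances follow the margin up to an error comparable to the total budget. By Lemma 3, this total is at most $8W_k$. Hence $W_k$ cannot remain far below the margin.

**Lemma 4.** *There are random variables $Z_0,\dots,Z_J\ge0$ with $\mathbb Ee^{Z_r}\le e$ such that every late epoch $k$ with $W_k=2^rM$ satisfies*

$$\frac{n_k}{W_k}\le\frac{92+32Z_r}{\Delta}.$$

It remains to account for the fact that each epoch spends only part of $W_k$.

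**Lemma 5.** *For $T\ge2$, we have $\mathbb E\sum_{k\le J}\sigma_k\lesssim\mathcal R_T+\mathcal S_C+\mathcal S_\Delta$.*

### 3.4 Main results and discussion

**Theorem 1.** *Consider Algorithm 2 against any adaptive environment, and let $T\ge2$ and $\Delta\in(0,1]$.*

*Under (A1)–(A3), we have $\mathrm{Reg}_T\lesssim\sqrt{dT\log N}$ and*

$$\mathrm{Reg}_T\lesssim\frac{d\log N}{\Delta}\Big(\log T+\log^3\frac1\Delta\Big)+\sqrt{\frac{d\log N\cdot\mathbb E\,C_\Delta}{\Delta}} .$$

*Under (A4), we have $\mathrm{Reg}_T\lesssim(d\log N)^{1/3}T^{2/3}$ and*

$$\mathrm{Reg}_T\lesssim\frac{d\log N}{\Delta^2}\Big(\log T+\log^6\frac1\Delta\Big)+(d\log N)^{1/3}\Big(\frac{\mathbb E\,C_\Delta}{\Delta}\Big)^{2/3}.$$

**Instantiations of the feedback:** Lemma A verifies the assumptions for the following problems.

| Problem | Set $\mathcal X$ | $\nu$ | $d$ |
|---|---|---|---|
| Linear and combinatorial bandits | actions | 1 | ambient dimension |
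| Contextual bandits with $K$ arms | policies | 1 | $K$ |
| Linear contextual bandits | policies | 1 | feature dimension |
| Episodic MDPs with known transitions and observed total loss in $[0,1]$ | occupancy measures of deterministic policies | 1 | number of step–state–action triples |
| Known undirected feedback graphs with self-loops | vertices | 1 | independence number |
| Known directed graphs in which $K$ vertices reveal all losses | vertices | 2 | $2K$ |
| Finite globally observable partial monitoring | actions | 2 | a constant of the game |

**Instantiations of the losses:** In each of the following regimes, $\mathcal S_C$ is bounded independently of $T$, so the regret is $O(\log T)$.

- *Adversarial losses with a gap.* If $\Gamma_t\ge\Delta t$ for all $t\ge\tau$, then $C_\Delta\le\Delta\tau$ and $\mathcal S_C\le M^{1-\theta}\tau^\theta$.
- *Periodic losses.* If the period is $P$ and one action beats all others by $\Delta P$ per period, then $C_\Delta\le2P$.
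- *Contaminated stochastic losses.* Start from i.i.d. losses with smallest gap $\Delta_{\min}>0$. By each time $t$, let the adversary change each action's losses by a total of at most $\Delta_{\min}t/4+C_0$, while staying within the feedback model. Lemma B gives $\mathcal S_C\lesssim M/\Delta^\nu+M^{1-\theta}(C_0/\Delta)^\theta$ with $\Delta=\Delta_{\min}/4$. As in Seldin and Slivkins (2014), regret is measured with the contaminated losses.

**Complexity and scope:** Besides the estimators, a round takes $O(N)$ operations, so the algorithm is not efficient for exponentially large action sets. The bound depends on the smallest gap only, and gives no improvement over the worst case when two actions share the lead. It does not address the question of Zimmert and Seldin (2021) about Tsallis-INF itself.

**Lower bounds:** For $K$-armed bandits with equal gaps, regret of order $K\log T/\Delta$ is asymptotically necessary for consistent algorithms (Lai and Robbins, 1985). Under total corruption $C_0$, Ito (2021) proves a lower bound of order $\min\{K/\Delta+\sqrt{KC_0/\Delta},\sqrt{KT}\}$. For $\nu=1$, the terms $\mathcal R_T$ and $\mathcal S_C$ are therefore unimprovable in general, except for their factors $\log N$. We do not know whether $\mathcal S_\Delta$ can be removed.

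One might hope to replace our assumptions by the mere existence of a low-regret algorithm. The following theorem rules this out.

**Theorem 2.** *For every $T\ge1024$, there is a bandit problem with $\lceil\sqrt T\rceil+1$ actions and minimax regret $O(\sqrt T)$ that has the following property. If an algorithm guarantees $\mathrm{Reg}_T\le R$ on all its instances, where $\sqrt T\le R\le T/32$, then it has $\mathrm{Reg}_T\ge T/(1024R)$ on an oblivious instance with $C_{1/4}\le1$.*

On this problem, every nearly minimax algorithm has regret nearly $\sqrt T$, despite a linear margin from the first rounds on.

## 4 Appendix: Proofs

### 4.1 Proof of Lemma 1

Since $D\ge\log6$, we have $M\ge458d$. The input satisfies $M\le B\le n$, so $\eta\le1/256$ and $\varepsilon\le1$.

If $\nu=1$, then $\gamma_t=2dD/B\le1/128$. If $\nu=2$, then $Mn/B^2\le(M/n)^{1/3}\le1$ and $Mn/(B\beta)=\sqrt{M/B}\le1$, so $\gamma_t\le1$. The algorithm is thus well defined, and $p_t=(1-\gamma_t)\bar w_t+\gamma_t\mu_t$.

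We record the size of the estimates. If $\nu=1$, (A3) gives $\eta|\hat\ell_t|\le1/2$ and $\eta v_t\le1/2$. If $\nu=2$, put $v_t\triangleq d/\gamma_t$. Then (A4) gives

$$|\hat\ell_t|\le v_t,\qquad\mathbb E_t\hat\ell_t^{\,2}\le v_t,\qquad v_t=\frac dM\,\varepsilon\min\{B,S_t\},\qquad\eta v_t\le\frac{\varepsilon}{256}.\tag{2}$$

In both cases, $\eta|\tilde\ell_t|\le1$.

*Nonnegativity.* We have $F(z)\ge\max\{0,-z\}$ and $\Lambda_{t,1}\le\tilde L_t(x)+(\log N)/\eta\le\tilde L_t(x)+B$. Therefore

$$\Phi_t\le\tilde L_t(x)+3B\,\mathbf 1\{x\ne a\}\qquad\text{for all }x\text{ and }t\le n.\tag{3}$$

Since $\tilde\ell_t\le\hat\ell_t$, it follows that $A(x)\ge0$.

*One round.* Let $\bar\ell_t\triangleq\mathbb E_t\hat\ell_t$, which equals $\ell_t$ if $\nu=1$ and $\ell_t-\ell_t(a)$ if $\nu=2$. We claim that

$$\mathbb E_t[\Phi_t-\Phi_{t-1}]\ge\langle p_t,\bar\ell_t\rangle-3\sigma/n.\tag{4}$$

Drop the index $t$ where possible. Write $\delta_j=\Lambda_{t,j}-\Lambda_{t-1,j}=-\eta^{-1}\log\langle w_j,e^{-\eta\tilde\ell}\rangle$ and $h=z_t-z_{t-1}=\delta_1-\delta_0+\varepsilon$. Jensen's inequality and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ give

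$$\langle w_j,\tilde\ell\rangle-\eta\langle w_j,\tilde\ell^2\rangle\le\delta_j\le\langle w_j,\tilde\ell\rangle,\qquad\text{hence}\qquad\delta_j^2\le4\langle w_j,|\tilde\ell|\rangle^2\le4\langle w_j,\tilde\ell^2\rangle.\tag{5}$$

Direct computation gives $F'(z_{t-1})=-q_1$, $\ q_0q_1=\beta^2/(4S^2)$ and $F''(z)=\frac12\beta^2(z^2+\beta^2)^{-3/2}$.

Suppose that $|h|\le S/2$, which we verify below. The map $z\mapsto\sqrt{z^2+\beta^2}$ is 1-Lipschitz, so $F''\le4\beta^2/S^3$ between $z_{t-1}$ and $z_t$. Taylor's theorem then yields

$$\Phi_t-\Phi_{t-1}\ge q_0\delta_0+q_1\delta_1+q_1\varepsilon-\frac{8q_0q_1h^2}{S}.\tag{6}$$

We will also use $q_1\ge\beta^2/(4S^2)$ and $\langle\bar w,\bar\ell\rangle\ge\langle p,\bar\ell\rangle-\gamma$.

*Case $\nu=1$.* Here $\beta^2=Mn$. Let $Q=\langle\bar w,\tilde\ell^2\rangle$. As $\bar w\le2p$, we have $Q\le4\langle p,\hat\ell^2\rangle+1$. Assumptions (A1)–(A2) give $\mathbb E_tQ\le5d$, and (A3) gives $Q\le2d/\eta+1\le3dn$.

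By Cauchy–Schwarz and (5),

$$q_0q_1(\delta_1-\delta_0)^2\le q_0\delta_0^2+q_1\delta_1^2\le4Q,$$

so $q_0q_1h^2\le8Q+1/2$. This implies $h^2\le98dn\,S^2/\beta^2\le S^2/4$, and (6) applies.

Next, (5) and (A2) give $\mathbb E_t[q_0\delta_0+q_1\delta_1]\ge\langle\bar w,\bar\ell\rangle-2\eta d-5\eta d$. Since $\gamma=2\eta d$ and $\varepsilon\beta^2=MB$,

$$\mathbb E_t[\Phi_t-\Phi_{t-1}]-\langle p,\bar\ell\rangle\ge-9\eta d+\frac{MB}{4S^2}-\frac{324d}{S}\ge-\frac{9dD}{B}-\frac{(324d)^2}{MB}\ge-\frac MB .$$

As $M/B=\sigma/n$, this proves (4).

*Case $\nu=2$.* Here $\delta_0=0$ and $\beta^2=Mn^2/B\ge M^2$, so $\varepsilon\le1\le S/458$. By (2) and (5), $|\delta_1|\le2S/458$. Hence $|h|\le S/2$, and (6) applies. The same inequalities give

$$\mathbb E_th^2\le8v+2\varepsilon^2\le\frac{10\,\varepsilon S}{458},\qquad\mathbb E_t\delta_1\ge\langle w_1,\bar\ell\rangle-\frac\varepsilon{256}.$$

Since $\bar\ell(a)=0$, inequality (6) yields $\mathbb E_t[\Phi_t-\Phi_{t-1}]\ge\langle\bar w,\bar\ell\rangle+q_1\varepsilon/2$. Using $\varepsilon\beta^2=Mn$ and the definition of $\gamma$,

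$$\mathbb E_t[\Phi_t-\Phi_{t-1}]-\langle p,\bar\ell\rangle\ge Mn\Big(\frac1{8S^2}-\frac1{BS}-\frac1{B^2}\Big)\ge-\frac{3Mn}{B^2}=-\frac{3\sigma}n .$$

*Conclusion.* We have $\Phi_0=-F(B)\ge-\beta^2/(4B)=-\sigma/4$. Summing (4) gives $\mathbb E\Phi_{n'}\ge\mathbb E\sum_{t\le n'}\langle p_t,\bar\ell_t\rangle-4\sigma$. Insert this in the definition of $A(x)$, and note that $\langle p_t,\bar\ell_t\rangle-\bar\ell_t(x)=\mathbb E_t[\ell_t(x_t)-\ell_t(x)]$. ∎

### 4.2 Proof of Lemma 2

Let $\hat L$, $\bar L$ and $V$ be the sums of $\hat\ell_t$, $\bar\ell_t$ and $v_t$ over $t\le n'$. Since $\eta|\hat\ell_t-\bar\ell_t|\le1$, for either sign we have

$$\mathbb E_t\exp\big(\pm\eta(\hat\ell_t(x)-\bar\ell_t(x))\big)\le\exp\big(\eta^2v_t(x)\big).$$

Iterating gives $\mathbb E\exp\big(\pm\eta(\hat L(x)-\bar L(x))-\eta^2V(x)\big)\le1$. Define $\xi$ by

$$B\xi=\max\Big\{0,\ \max_x\big(|\hat L(x)-\bar L(x)|-\eta V(x)\big)\Big\}.$$

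Then $\mathbb Ee^{D\xi}\le1+2N\le e^D$. As $D\ge1$, Jensen's inequality gives $\mathbb Ee^\xi\le e$.

If $\nu=1$, then $\tilde L_{n'}=\hat L-\eta V$. Applying (3) at $x$ gives $A(x)\ge\eta V(x)$. Applying it at $x'$ gives $A(x)\ge\hat L(x)-\hat L(x')+\eta V(x')-3B$. Adding the two,

$$2A(x)\ge\big(\hat L(x)+\eta V(x)\big)-\big(\hat L(x')-\eta V(x')\big)-3B\ge\bar L(x)-\bar L(x')-(3+2\xi)B .$$

If $\nu=2$, then (2) gives $\eta V\le B$. By nonnegativity and (3),

$$2A(x)\ge A(x)\ge\hat L(x)-\hat L(x')-3B\ge\bar L(x)-\bar L(x')-(5+2\xi)B .$$

In both cases, $\bar L(x)-\bar L(x')=\sum_{t\le n'}(\ell_t(x)-\ell_t(x'))$. ∎

### 4.3 Proof of Lemma 3

Credits are nonnegative, so $G_k$ and $W_k$ are nondecreasing. Also $m_k/2<W_k\le n_k$ and $m_k\le B_k\le n_k$, so each call to Algorithm 1 has a valid input.

Call a maximal set of epochs with the same value of $W_k$ a *run*. Within a run, $Y_k$ is constant, while $y_k$ and $u_k$ at least double from one epoch to the next. The sum of $f(u_k)$ over a run is therefore at most

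$$\sum_{i\ge0}2^{-i/4}+\sum_{i\ge1}i^{-2}<8 .$$

The distinct values among $W_1,\dots,W_k$ sum to at most $2W_k$, so $\sum_{j\le k}b_j\le W_k/3$. Furthermore, $\sum_{j\le k}m_j\le3.5\,m_k\le7W_k$. This gives the second bound.

Fix $x$ and apply Lemma 1 to each epoch, conditionally on its past. The last epoch is stopped at round $T$. Either $B_k=b_k$ or $B_k=m_k=\sigma_k$, so $B_k\le b_k+\sigma_k$. Thus

$$\mathbb E\sum_{t\le T}\big(\ell_t(x_t)-\ell_t(x)\big)\le\mathbb E\Big[7\sum_{k\le J}\sigma_k+3\sum_{k\le J:\,a_k\ne x}b_k-\sum_{k\le J}A_k(x)\Big].\tag{7}$$

We bound the middle term on every sample path. If its sum is not empty, let $k$ be its last index. The term is then at most $W_k$. There are two cases.

- If $G_k\ge m_k$, then $W_k\le G_k\le P_k(x)\le\sum_{j\le J}A_j(x)$, because $x\neq a_k$.
- If $G_k<m_k$, then $b_k\le W_k\le m_k$. Hence $B_k=m_k$ and $W_k\le\sigma_k$.

In all cases, the bracket in (7) is at most $8\sum_{k\le J}\sigma_k$. ∎

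### 4.4 Proof of Lemma 4

Let $\xi_j$ be the variable of Lemma 2 for epoch $j$. For $0\le r\le J$, define

$$\alpha_{r,j}=\frac{B_j\,\mathbf 1\{W_j\le2^rM\}}{8\cdot2^rM},\qquad Z_r=\sum_{j<J}\alpha_{r,j}\,\xi_j .$$

Lemma 3, applied at the last epoch $j<J$ with $W_j\le2^rM$, shows that $\sum_{j<J}\alpha_{r,j}\le1$.

Each $\alpha_{r,j}\in[0,1]$ is known at the start of epoch $j$. By Jensen's inequality, $e^{\alpha_{r,j}(\xi_j-1)}$ has conditional mean at most $1$. The product of these variables over $j<J$ thus has mean at most $1$, which gives $\mathbb Ee^{Z_r}\le e$.

Consider a late epoch $k$ with $W_k=2^rM$. The claim is immediate if $W_k=n_k$, so assume $W_k<n_k$. Then $G_k<2W_k$.

The first $k-1$ epochs contain $t=n_k-2M$ rounds. Let $x'$ minimize $L_t$, and sum Lemma 2 over these epochs. Every $x\ne x'$ satisfies

$$2P_k(x)\ge\Gamma_t-\sum_{j<k}(5+2\xi_j)B_j\ge\Delta n_k-2M-C_\Delta-(40+16Z_r)W_k .$$

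A lower bound on all balances but one is also a lower bound on the second smallest balance $G_k$. Using $G_k<2W_k$ and $M\le W_k$, we obtain

$$\Delta n_k-C_\Delta\le(46+16Z_r)W_k .$$

The left side is at least $\Delta n_k/2$ because the epoch is late. ∎

### 4.5 Proof of Lemma 5

Put $\lambda=\Delta^{-\nu}$ and $H_r=(92+32Z_r)^\nu$. The tail bound $\mathbb P(Z_r>1+u)\le e^{-u}$ and a union bound give

$$\mathbb EH_r^2\lesssim1,\qquad\mathbb E\max_{r\le J}H_r\lesssim\log^\nu(eJ).\tag{8}$$

*Early epochs.* These satisfy $n_k<2C_\Delta/\Delta$. Summing a geometric series,

$$E_0\triangleq\sum_{k\text{ early}}m_k\lesssim M^{1-\theta}(C_\Delta/\Delta)^\theta ,$$

and Jensen's inequality gives $\mathbb EE_0\lesssim\mathcal S_C$. This bounds the contribution of the early epochs, as $\sigma_k\le m_k$. Since $W_k>m_k/2$, we also have $y_k\le4m_k/M$.

*Late epochs.* Let $I_r$ be the set of late epochs with $W_k=2^rM$, and let $s_r=\sum_{k\in I_r}y_k$. Lemma 4 and the doubling of $y_k$ within a run give

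$$y_k\le\lambda H_r\ \ (k\in I_r),\qquad s_r\le2\lambda H_r,\qquad\sum_{k\in I_r}\sqrt{y_k}\le4\sqrt{\lambda H_r}.\tag{9}$$

Define the nonincreasing function $\psi(w)=\max\{0,\log(J\lambda/w)\}^{2\nu}$. For $k\in I_r$, we have $u_k\le H_r\cdot J\lambda/Y_k$. Considering the two branches of $f$,

$$\frac{\sigma_k}M\le\frac{48^\nu y_k}{f(u_k)^\nu}\lesssim\sqrt{\frac{y_kY_k}{k}}+y_k\log^{2\nu}H_r+y_k\psi(Y_k).\tag{10}$$

We sum the three terms over the late epochs in turn.

*First term.* Let $Y=1+\sum_{k\le J}y_k$ and $\Theta=\sum_{k\text{ late}}\sqrt{y_k/k}$. The sum is at most $\sqrt Y\,\Theta\le Y+\Theta^2$. By (8) and (9),

$$\mathbb EY\le1+\frac{4\,\mathbb EE_0}{M}+2\lambda\sum_{r=0}^J\mathbb EH_r\lesssim\frac{\mathcal S_C}M+\lambda J .$$

For $k\in I_r$, the inequality $W_k\le n_k$ gives $k\ge\max\{1,r\}\ge(r+1)/2$. Hence $\Theta\lesssim\sqrt\lambda\sum_{r\le J}\sqrt{H_r/(r+1)}$, and Minkowski's inequality gives $\mathbb E\Theta^2\lesssim\lambda J$.

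*Second term.* The sum is at most $2\lambda\sum_rH_r\log^{2\nu}H_r$. By (8), its expectation is $\lesssim\lambda J$.

*Third term.* For nonempty $I_r$, let $Y^{(r)}$ be the common value of $Y_k$ on $I_r$. The sum equals $\sum_rs_r\psi(Y^{(r)})$. By the definition of $Y_k$, the intervals $[Y^{(r)},Y^{(r)}+s_r)$ are disjoint, and $Y^{(r)}\ge1+\sum_{r'<r}s_{r'}$.

If $s_r\le Y^{(r)}$, then $\psi(Y^{(r)})\le\psi(w/2)$ for every $w$ in the $r$-th interval. These indices contribute at most

$$\int_0^\infty\psi(w/2)\,dw=2\,(2\nu)!\,J\lambda .$$

Among the indices with $s_r>Y^{(r)}$, the last one has $s_r$ larger than the sum of all earlier values. These indices therefore contribute at most

$$2\max_rs_r\cdot\psi(1)\le4\lambda\max_rH_r\cdot\log^{2\nu}(J\lambda).$$

By (8), the expectation of this quantity is $\lesssim\lambda\log^{3\nu}(eJ\lambda)\lesssim\lambda\big(J+\log^{3\nu}(1/\Delta)\big)$.

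Finally, $n_J-2M<T$ implies $J\lesssim\log T$. Multiplying the three bounds by $M$ completes the proof. ∎

### 4.6 Proof of Theorem 1

Lemmas 3 and 5 give (1). For the worst-case bound, Lemma 3 and $\sigma_k\le m_k$ give

$$\mathrm{Reg}_T\le28\,m_J\le28\,M^{1-\theta}(T+2M)^\theta .$$

This is $\lesssim M^{1-\theta}T^\theta$ when $T\ge M$. When $T<M$, we have $\mathrm{Reg}_T\le T\le M^{1-\theta}T^\theta$. It remains to substitute $M\lesssim d\log N$ and the two values of $\nu$. ∎

### 4.7 Proof of Theorem 2

Let $K=\lceil\sqrt T\rceil$, $\ \mathcal X=\{0,1,\dots,K\}$ and $j_t=1+(t\bmod K)$. The admissible losses are those with $\ell_t(j_t)\le\ell_t(x)$ for all $x\ge1$. The learner observes $\ell_t(x_t)$. Running Exp3 (Auer et al., 2002) on the two options "play $0$" and "play $j_t$" gives regret $O(\sqrt T)$ against both, and hence against every action.

Set $\epsilon=8R/T\le1/4$. We use the following instances, with independent rounds and $\ell_t(0)=1/2$. All losses not mentioned equal $1$.

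- Under $\mathbb P_+$, the loss $\ell_t(j_t)$ is Bernoulli with mean $1/2+\epsilon$.
- Under $\mathbb P_-$, the loss $\ell_t(j_t)$ is Bernoulli with mean $1/2-\epsilon$.
- Under $\mathbb P_i$, for $1\le i\le K$, the common loss $\ell_t(j_t)=\ell_t(i)$ is Bernoulli with mean $1/2-\epsilon$.

Under $\mathbb P_+$, every $x\ge1$ satisfies $L_t(x)-L_t(0)\ge t/2-t/K-1\ge t/4-1$. Thus $C_{1/4}\le1$.

Let $T_1$ count the rounds with $x_t=j_t$, and let $T_2$ count those with $x_t\notin\{0,j_t\}$. The regret against action $0$ under $\mathbb P_+$ is $\rho=\epsilon\,\mathbb E_+T_1+\frac12\mathbb E_+T_2$. Suppose, for a contradiction, that $\rho\le1/(128\epsilon)$.

Let $\mathcal E_i$ be the event that $T_1+T_2\le T/2$ and that action $i$ is never played in a round with $j_t\ne i$. By Markov's inequality and averaging over $i$, some $i$ satisfies

$$\mathbb P_+(\mathcal E_i^c)\le\frac{2\rho}{\epsilon T}+\frac{2\rho}K\le\frac1{4096}+\frac1{512},$$

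where we used $\epsilon\ge8/\sqrt T$.

The Kullback–Leibler divergence between the two Bernoulli laws is at most $16\epsilon^2$. By the chain rule, the laws of the learner's transcript satisfy

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16\epsilon^2\,\mathbb E_+T_1\le16\epsilon\rho\le1/8 .$$

Pinsker's inequality bounds their total variation distance by $1/4$, so $\mathbb P_-(\mathcal E_i)>1/2$. Transcripts in $\mathcal E_i$ have the same probability under $\mathbb P_-$ and $\mathbb P_i$. Hence $\mathbb P_i(\mathcal E_i)>1/2$.

Under $\mathbb P_i$, action $i$ has the smallest mean loss in every round, and each play of action $0$ costs $\epsilon$. On $\mathcal E_i$, action $0$ is played at least $T/2$ times. The regret therefore exceeds $\epsilon T/4=2R$, a contradiction. We conclude that $\rho>1/(128\epsilon)=T/(1024R)$. ∎

## 5 Appendix: Technical lemmas

The estimators below are standard. We check that they have the properties we need.

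**Lemma A.** *The problems in the table of Section 3.4 satisfy (A1)–(A3) when $\nu=1$, and (A4) when $\nu=2$.*

*Proof.* The first four problems have a common form. Features $\phi_t(x)\in\mathbb R^d$ are known before playing, $\ell_t(x)$ is a linear function of $\phi_t(x)$, and the learner observes $o_t\in[0,1]$ with conditional mean $\ell_t(x_t)$. In contextual bandits, $\phi_t(x)$ is the distribution over arms recommended by policy $x$. In MDPs, it is the occupancy measure.

Work in the span of the features. By the theorem of Kiefer and Wolfowitz (1960), some distribution $\mu_t$ satisfies

$$\phi_t(x)^\top\big(\mathbb E_{\mu_t}[\phi_t\phi_t^\top]\big)^{-1}\phi_t(x)\le d\qquad\text{for all }x.$$

As in Bubeck et al. (2012), we use least-squares estimates. With $\Sigma_t=\mathbb E_{p_t}[\phi_t\phi_t^\top]$, take

$$\hat\ell_t(x)=\phi_t(x)^\top\Sigma_t^{-1}\phi_t(x_t)\,o_t,\qquad v_t(x)=\phi_t(x)^\top\Sigma_t^{-1}\phi_t(x).$$

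Taking expectations gives (A1), and $\langle p_t,v_t\rangle=\operatorname{rank}\Sigma_t\le d$ gives (A2). The condition $p_t\ge\gamma\mu_t$ implies $v_t\le d/\gamma$. Finally, $|\hat\ell_t(x)|\le\sqrt{v_t(x)v_t(x_t)}$ and $\langle p_t,\hat\ell_t^{\,2}\rangle=o_t^2v_t(x_t)$, which give (A3).

For an undirected graph with self-loops and independence number $d$, let $\mu_t$ be uniform on a maximal independent set. The probability $\pi_t(x)$ of observing $\ell_t(x)$ is then at least $\gamma/d$. Take

$$\hat\ell_t(x)=\frac{\ell_t(x)\mathbf 1\{x\text{ observed}\}}{\pi_t(x)},\qquad v_t(x)=\frac1{\pi_t(x)} .$$

Assumption (A1) is immediate. Assumption (A2) is the inequality $\sum_xp_t(x)/\pi_t(x)\le d$ of Mannor and Shamir (2011). Assumption (A3) follows from $\hat\ell_t^{\,2}\le v_t^2\le(d/\gamma)v_t$.

Suppose now that $K$ vertices of a directed graph reveal all losses. Let $\mu_t$ be uniform on them, and let $g_t$ be the same importance-weighted estimate under $\mu_t$. Then $0\le g_t\le K$, and $g_t(x)$ has second moment at most $K$. Thus (A4) holds with $d=2K$.

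In a globally observable game (Bartók et al., 2014), there are functions $\chi_x$ of an action and a signal with the following property. For every outcome, the sum of $\chi_x-\chi_{x'}$ over all actions, each paired with the signal it would produce, equals the loss difference between $x$ and $x'$. Let $\mu_t$ be uniform, and let $g_t(x)$ be $N\chi_x$ evaluated at the played action and the observed signal. Then (A4) holds with $d=\max\{1,\,2N\max_x\|\chi_x\|_\infty\}^2$. ∎

**Lemma B.** *Let $\ell^\circ_1,\ell^\circ_2,\dots$ be i.i.d. functions from $\mathcal X$ to $[0,1]$ whose mean has a unique minimizer $x^\star$. Let $\Delta_x$ be the mean gap of $x\ne x^\star$, and put $\Delta_{x^\star}=\Delta_{\min}=\min_{x\ne x^\star}\Delta_x$. Suppose that*

$$\sum_{s\le t}|\ell_s(x)-\ell_s^\circ(x)|\le\Delta_xt/4+C_0\qquad\text{for all }t\text{ and }x.$$

*Then, for $\Delta=\Delta_{\min}/4$, we have $\mathbb E\,C_\Delta\le2C_0+(1+\log N)/(2\Delta)$.*

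*Proof.* For $x\neq x^\star$, let $U_t(x)=\Delta_xt-\sum_{s\le t}(\ell^\circ_s(x)-\ell^\circ_s(x^\star))$. The hypothesis gives

$$L_t(x)-L_t(x^\star)\ge2\Delta t-U_t(x)-2C_0 .$$

Since $\Gamma_t\ge\min_{x\ne x^\star}L_t(x)-L_t(x^\star)$, we obtain

$$C_\Delta\le2C_0+\max_{x\ne x^\star}\ \sup_{t\ge0}\,\big(U_t(x)-\Delta t\big).$$

The increments of $U_t(x)$ are independent, centered, and lie in an interval of length $2$. By Hoeffding's lemma, $\exp(2\Delta(U_t(x)-\Delta t))$ is a supermartingale. Ville's inequality and a union bound show that the maximum above exceeds $u$ with probability at most $\min\{1,Ne^{-2\Delta u}\}$. Integrating over $u\ge0$ gives the claim. ∎

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Bartlett, P. L., Dani, V., Hayes, T., Kakade, S., Rakhlin, A., and Tewari, A. (2008). High-probability regret bounds for bandit online linear optimization. In *COLT*.

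Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4).

Bubeck, S., Cesa-Bianchi, N., and Kakade, S. (2012). Towards minimax policies for online linear optimization with bandit feedback. In *COLT*.

Bubeck, S. and Slivkins, A. (2012). The best of both worlds: stochastic and adversarial bandits. In *COLT*.

Dann, C., Wei, C.-Y., and Zimmert, J. (2023). A blackbox approach to best of both worlds in bandits and beyond. In *COLT*.

Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning*, 72.

Ito, S. (2021). On optimal robustness to adversarial corruption in online decision problems. In *NeurIPS*.

Ito, S., Tsuchiya, T., and Honda, J. (2024). Adaptive learning rate for follow-the-regularized-leader: competitive analysis and best-of-both-worlds. In *COLT*.

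Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).

Lattimore, T. (2015). The Pareto regret frontier for bandits. In *NeurIPS*.

Lee, C.-W., Luo, H., Wei, C.-Y., Zhang, M., and Zhang, X. (2021). Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. In *ICML*.

Lykouris, T., Mirrokni, V., and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. In *STOC*.

Mannor, S. and Shamir, O. (2011). From bandits to experts: on the value of side-observations. In *NeurIPS*.

Mourtada, J. and Gaïffas, S. (2019). On the optimality of the Hedge algorithm in the stochastic regime. *Journal of Machine Learning Research*, 20.

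Seldin, Y. and Lugosi, G. (2017). An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits. In *COLT*.

Seldin, Y. and Slivkins, A. (2014). One practical algorithm for both stochastic and adversarial bandits. In *ICML*.

Tsuchiya, T. and Ito, S. (2024). A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. In *NeurIPS*.

Wei, C.-Y. and Luo, H. (2018). More adaptive algorithms for adversarial bandits. In *COLT*.

Zhao, C. and Tan, V. Y. F. (2026). Best-of-both-worlds FTRL for linear bandits: the interplay of information acquisition, corruption, and geometry. Preprint arXiv:2611.01299.

Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22.
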